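# How Small a Minority Can Skew Find? A Sharp Threshold for Minoria Mining with a Log-Concave Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Dehghankar and Asudeh propose to discover unknown minority groups by inspecting the tails of the projections with the highest Pearson median skewness. We determine how small a minority this objective is guaranteed to find when the majority is log-concave and the minority lies far from it along some direction. The answer is a share of $(e-2)/(2e-2)\approx 20.9\%$ of the data.

For a fixed share that is at least this large and below $1/2$, the fraction of the minority missed by the most skewed direction tends to zero as the separation grows, in every dimension. For every smaller share and every fixed $\ell$, there are planar instances with arbitrarily large separation on which each of the $\ell$ highest peaks misses a fixed positive fraction. For shares up to $1/6$, this fraction can be arbitrarily close to one.

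If the median is replaced by the $\alpha$-quantile, with $\alpha\ge 1/2$ and shares below $1-\alpha$, the threshold becomes $1-\alpha e/(e-1)$. Hence $1-1/e$ is the lowest such level that works for arbitrarily small minorities. Both bounds extend to large finite samples.

## 1 Introduction

A dataset may under-represent a group without recording who belongs to it. The *Minoria mining* framework [4] searches for such groups geometrically. It ranks directions by the Pearson median skewness of the projected data, takes the tails of the top $\ell$ local optima as candidate groups, and tests a model's loss on them.

That work gives algorithms for the optimization, and it names linear separability as the condition that limits their scope. It leaves open when a separable minority actually appears in one of the tails. The following example shows that distance alone does not suffice.

> **Example 1.** Let 99% of the data follow an exponential distribution on the horizontal axis. Place the other 1% at a single point off the axis. The skew has exactly three local maxima (Lemma 4). At two of them, the minority projects onto the median. At the third, it projects 3.37 majority standard deviations above the majority's mean, and 1.25% of the data lies beyond it. So none of the three 1%-tails contains a minority point. Moving the minority farther from the axis changes nothing, since the objective is affine invariant.

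The majority's own skew pulls the optimum away from the separating direction. We ask how large the minority must be to resist this pull, and whether a small change to the objective removes it.

### 1.1 Technical Contributions

We assume that the majority is log-concave. This class includes Gaussians, exponentials, and uniform distributions on convex bodies. The minority may have any shape. Let $p$ be its share, and let $\Delta$ be its distance from the majority along some direction, in standard deviations.

We allow any quantile level $\alpha\in[1/2,1)$ in place of the median, with $p<1-\alpha$. The critical share is

$$p^*(\alpha)=1-\frac{\alpha e}{e-1},\qquad p^*(1/2)=\frac{e-2}{2e-2}=0.2090\ldots$$

**Summary of contributions.**

- *A lower bound (Theorem 8).* If $p<p^*(\alpha)$, then for each fixed $\ell$, all top-$\ell$ peaks can miss a fraction of the minority that does not decrease with $\Delta$. For the median and $p\le 1/6$, they can miss almost all of it. The instances are planar and linearly separable.
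- *A matching guarantee (Theorem 9).* If $p\ge p^*(\alpha)$, the best direction misses a fraction $O\big(1/(p\Delta(1-\alpha-p)^{3/2})\big)$, in every dimension.
- *The least repair (Corollary 10).* The level $1-1/e\approx0.632$ recovers every sufficiently separated minority of share below $1/e$. No lower level $\alpha\ge1/2$ does. At this level, separation of order $1/p$ is sufficient and necessary for small $p$ (Proposition 11).

The constant comes from Grünbaum's inequality, which controls small tilts of the separating direction. The harder step is to exclude distant directions that put part of the minority below the quantile. For this we prove a second-moment inequality for log-concave variables (Lemma 3).

## 2 Preliminaries

**Notations.** A *direction* is a unit vector. We sometimes name it by a positive multiple. We write $t^+=\max(t,0)$. Constants hidden in $O(\cdot)$ are absolute.

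**Data Model.** An *instance* is a mixture $P=(1-p)A+pB$ on $\mathbb R^d$ with finite, nonsingular covariance. The majority is $A$ and the minority is $B$. A finite dataset is the case where both are empirical distributions.

The instance is *$\Delta$-separated* if, along some direction, the mean of $B$ exceeds the mean of $A$ by a positive amount that is at least $\Delta$ times the standard deviation of each group. We allow $\Delta=\infty$ when both deviations vanish.

**Log-Concavity.** A distribution is log-concave if it has a log-concave density on the affine hull of its support. Point masses are included. The class is closed under affine maps and convolution [15]. We use four published facts about a non-constant real log-concave variable $Y$.

- **(F1)** $\Pr[Y\ge \mathbb EY]\ge 1/e$ (Grünbaum [8]; see [13] for this form).
- **(F2)** $\mathbb EY^4=O\big((\mathbb EY^2)^2\big)$ (Borell [2]).
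- **(F3)** $\Pr[|Y|\ge1]\le\max\{\frac49\mathbb EY^2,\ \frac43\mathbb EY^2-\frac13\}$. This is the Vysochanskij–Petunin inequality. It holds for every unimodal density and needs no centering [16].
- **(F4)** The quantile function $Q$ of $Y$ satisfies $Q'=1/I$, where $I$ is positive and concave on $(0,1)$ (Bobkov [1]).

### 2.1 Problem Definition

Throughout, $1/2\le\alpha<1$ and $0<p<1-\alpha$. For a direction $f$, let $\mu(f)$ and $\sigma(f)$ be the mean and standard deviation of $f^\top x$ under $P$. Define

$$\nu(f)=\min\{y:P[f^\top x\le y]\ge\alpha\},\qquad s(f)=\frac{\mu(f)-\nu(f)}{\sigma(f)}.$$

For $\alpha=1/2$, the value $3s(f)$ is the objective of [4]. A *peak* is a local maximum of $s$, and a *top direction* is a global maximum.

The *tail* of $f$ is the mass $p$ with the largest values of $f^\top x$, with ties broken arbitrarily. Thus we give the method the true size of the minority. Let $\mathrm{miss}(f)$ be the fraction of the minority outside the tail. It equals the fraction of the tail that belongs to the majority.

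> **Problem 1 (Recoverable shares).** Fix $\ell\ge1$. Say that level $\alpha$ *recovers* share $p$ if the smallest miss rate among the $\ell$ highest peaks tends to zero as $\Delta\to\infty$, uniformly over $\Delta$-separated instances with a log-concave majority. Which shares does level $\alpha$ recover?

We use the abbreviations

$$q=\frac{\alpha}{1-p},\qquad r=1-q,\qquad g=\frac p{1-p}.$$

They satisfy

$$0<r\le q-g,\qquad g\le1-2r,\qquad p\ge p^*(\alpha)\iff r\le 1/e. \tag{1}$$

**Property 1.** *For every $f$ and $y$, the value $\mathrm{miss}(f)$ lies between*

$$m_A=A[f^\top x>y]/g\quad\text{and}\quad m_B=B[f^\top x\le y].$$

Indeed, if the tail contains $\{f^\top x>y\}$, then $m_A\le \mathrm{miss}(f)\le m_B$. Otherwise the tail is contained in that set, and both inequalities reverse.

## 3 Least-Squares Interpretation

In this section, we express skew as the residual of a least-squares fit. Unlike the skew itself, the residual splits into a majority term and a minority term. We then bound the majority term.

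**Property 2.** *If $Y$ is non-constant and $t=\mathbb EY/\mathrm{sd}(Y)$, then*

$$\inf_{\lambda>0}\mathbb E(1-\lambda Y)^2=\frac1{1+(t^+)^2},$$

*and the infimum is attained when $t>0$.*

This follows by minimizing a quadratic in $\lambda$. So, when the maximum skew is positive, finding it amounts to fitting the constant $1$ by an affine function that is nonpositive on mass at least $\alpha$.

### 3.1 Truncated Exponentials

Let $V$ be uniform on $[-1,1]$ and let $0<a\le1$. By direct integration, $\ln(1+aV)$ has mean $-M$ and variance $S^2$, where

$$M=1-\frac{\ln(1-a^2)}2-\frac{\operatorname{artanh}a}{a}=\sum_{k\ge1}\frac{a^{2k}}{2k(2k+1)},\qquad S^2=1-(1-a^2)\Big(\frac{\operatorname{artanh}a}a\Big)^2.$$

At $a=1$ these are $M=1-\ln2$ and $S=1$. The variable

$$W_a=-\frac{\ln(1+aV)+M}{S}$$

is a standardized truncated exponential, so it is log-concave. Its quantile at level $(1-v)/2$ is $-t_a(v)$, where

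$$t_a(v)=\frac{\ln(1+av)+M}{S}.$$

We let $W_0$ be the uniform limit as $a\to0$. The bounds below extend to it by continuity.

**Lemma 1.** $S^2\ge a^2/3+\frac{11}2M^2$.

*Proof.* For $a<1$, put $w=a^2$ and $T=\operatorname{artanh}(a)/a-1=\sum_{k\ge1}w^k/(2k+1)$. Differentiating in $a$ gives $M'=T/a$ and $(S^2)'=2T(1+T)/a$. The difference of the two sides vanishes at $a=0$, and its derivative is

$$\frac{2T}a\Big[\Big(1-\frac w{3T}\Big)+\Big(T-\frac{11}2M\Big)\Big].$$

Write $3T/w=\sum_{k\ge0}e_kw^k$, where $e_k=3/(2k+3)$. Multiply this series by $1-0.6w-0.06w^2$. The constant term of the product is $1$, and its linear term is $0$. For $k\ge2$, its coefficient is at least $e_k(1-0.6\cdot\frac75-0.06\cdot\frac73)>0$. Hence

$$1-\frac w{3T}\ge0.6w+0.06w^2.$$

Also,

$$T-\frac{11}2M=\sum_{k\ge1}\frac{w^k}{2k+1}\Big(1-\frac{11}{4k}\Big)\ge-\frac7{12}w-\frac3{40}w^2.$$

The bracket is therefore at least $w/60-0.015w^2\ge0$. The case $a=1$ follows by continuity. ∎

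The next lemma reduces every log-concave variable to this family. It is a one-dimensional case of the localization idea [12, 6], which we prove directly.

**Lemma 2.** *Let $Y$ be log-concave with $\varphi=\Pr[Y\le0]\in(0,1)$. Some affine image $\tilde Y$ of some $W_a$ satisfies $\Pr[\tilde Y\le0]=\varphi$, $\mathbb E\tilde Y=\mathbb EY$, and $\mathbb E\tilde Y^2\le\mathbb EY^2$.*

*Proof.* For a positive concave function $J$ on $(0,1)$, consider the quantile function $Q_J(u)=\int_\varphi^u dz/J(z)$. The means of its negative and positive parts are

$$N_-(J)=\int_0^\varphi\frac{u\,du}{J(u)},\qquad N_+(J)=\int_\varphi^1\frac{(1-u)\,du}{J(u)}.$$

By (F4), $Y$ has quantile function $Q_I$. Concavity makes $I(u)/u$ nonincreasing and $I(u)/(1-u)$ nondecreasing. Thus the ratio $N_+/N_-$ for $I$ lies between its values for $J=u$ and $J=1-u$. By continuity and scaling, some

$$J(u)=\lambda\big(1+a(1-2u)\big),\qquad \lambda>0,\quad |a|\le1,$$

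has $N_\pm(J)=N_\pm(I)$. Let $\tilde Y$ have quantile function $Q_J$. It is an affine image of $W_{|a|}$ with the required probability and mean.

The two equalities force $I-J$ to vanish at some $u_1\in(0,\varphi)$ and some $u_2\in(\varphi,1)$. Since $I-J$ is concave, it is nonnegative on $[u_1,u_2]$ and nonpositive elsewhere.

Put $D=Q_I-Q_J$, so that $D(\varphi)=0$ and $D'=1/I-1/J$. On each of $(0,\varphi)$ and $(\varphi,1)$, the function $D$ is first nonpositive and then nonnegative, and its integral is zero. Since $Q_I+Q_J$ is increasing, $\int D\,(Q_I+Q_J)\ge0$ on each interval. Adding the two gives $\mathbb EY^2\ge\mathbb E\tilde Y^2$. ∎

### 3.2 A Residual Inequality

For an arbitrary variable, $\mathbb E(1-Y)^2$ can be as small as $\Pr[Y\le0]$. Log-concavity forces it to be larger. Put $\kappa=1/2000$ and

$$c(\varphi)=\min\big\{(2+\kappa)\varphi,\ \ 1-(1-\kappa)(1-1/e-\varphi),\ \ 1\big\}.$$

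This function is nondecreasing and 3-Lipschitz. Later we use only that $\kappa$ is a small positive constant.

> **Lemma 3.** *If $Y$ is log-concave and $\Pr[Y\le0]\ge\varphi$, then $\mathbb E(1-Y)^2\ge c(\varphi)$.*

*Proof.* We may take $\varphi=\Pr[Y\le0]$. The cases $\varphi\in\{0,1\}$ are trivial. If $\varphi\ge1-1/e$, then (F1) gives $\mathbb EY\le0$, so the residual is at least $1$. If $\varphi\le3/16$, then (F3), applied to $1-Y$, gives

$$\mathbb E(1-Y)^2\ge\min\{9\varphi/4,\ (3\varphi+1)/4\}\ge25\varphi/12.$$

For the remaining cases, put $v=1-2\varphi$ and $v_0=1-2/e=0.264241\ldots$ By Lemma 2 and Property 2, it suffices to show $1/(1+(t^+)^2)\ge c(\varphi)$ for $t=N/S$. Here $N$ is one of

$$N_1=\ln(1+av)+M,\qquad N_2=-\ln(1-av)-M,$$

according to the orientation of $\tilde Y$.

*Case 1: $3/16\le\varphi\le1/e$, that is, $v_0\le v\le5/8$.* The function $(z-\ln(1+z))/z^2$ is decreasing, and $M\le(1-\ln2)a^2$. Hence

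$$av-\ln(1+av)\ge a^2\big(v_0-\ln(1+v_0)\big)\ge0.029769\,a^2\ge0.097M.$$

In the other orientation, $M\ge a^2/6+a^4/20$ gives

$$-\ln(1-av)-av\le a^2\Big(\frac{v^2}2+\frac{v^3}3\Big)+\frac{a^4v^4}{4(1-v)}\le0.277a^2+0.102a^4\le1.9M.$$

So both numerators are at most $av+0.903M$. Cauchy–Schwarz and Lemma 1 give

$$(t^+)^2\le3v^2+\tfrac2{11}(0.903)^2\le3v^2+0.1483. \tag{2}$$

At $v=v_0$, the right side is below $0.358$, while $v_0/(1-v_0)>0.359$. The function $v/(1-v)-3v^2$ is increasing on $[0,1)$, because $6v(1-v)^2\le8/9$. Therefore

$$1+(t^+)^2\le\frac1{1-v}-0.001=\frac1{2\varphi}-0.001.$$

The reciprocal is at least $(2+0.004\varphi)\varphi\ge(2+\kappa)\varphi$.

*Case 2: $1/e\le\varphi\le1-1/e$, that is, $|v|\le v_0$.* Since $v^2\le1/3$, comparing series gives $-\ln(1-a^2v^2)\le2M$. Thus $N_2\le N_1$, and we need only bound $t=t_a(v)$. Put

$$\theta=\frac{v+v_0}{2v_0}=\frac{1-1/e-\varphi}{v_0},\qquad \rho=\frac{2av_0}{1-av_0}\le e-2,\qquad H(\theta)=\frac{\ln(1+\rho\theta)}{\ln(1+\rho)}.$$

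Then $t=(1-H)\,t_a(-v_0)+H\,t_a(v_0)$. We have $t_a(-v_0)\le0$ by (F1), and $t_a(v_0)^2\le\gamma:=0.358$ by (2).

The inequality $\ln(1+z)\le z/\sqrt{1+z}$ for $z\ge0$ gives

$$\frac{\theta H'(\theta)}{H(\theta)}\ge\frac1{\sqrt{1+\rho\theta}}\ge\frac1{\sqrt{e-1}}>\frac34.$$

Since $H(1)=1$, we get $H\le\theta^{3/4}$, and so $(t^+)^2\le\gamma\theta^{3/2}$. Finally, $\sqrt\theta\le1-(1-\theta)/2$ implies $\sqrt\theta\,(1+\gamma(1-\theta))\le1$. Consequently

$$1-\frac1{1+(t^+)^2}\le\frac{\gamma\theta^{3/2}}{1+\gamma\theta^{3/2}}\le\frac{\gamma\theta}{1+\gamma}\le0.998\,(1-1/e-\varphi).\qquad∎$$

## 4 The Lower Bound in 2D

We start with instances whose skew has a closed form. We then perturb them to obtain many high peaks, densities, and finite datasets.

Let $W$ be log-concave with mean $0$, variance $1$, and quantile function $Q$. In the *line-and-point instance* of $W$, the majority is the law of $(W,0)$ and the minority is the point $(0,1)$. Along $(1,z)$, the minority projects to $z$, so

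$$\nu(z)=\min\{Q(q),\max\{z,Q(q-g)\}\},\qquad s(z)=\frac{pz-\nu(z)}{\sqrt{(1-p)(1+pz^2)}}. \tag{3}$$

The directions $(-1,z)$ obey the same formulas with $-W$ in place of $W$. The two *poles* $(0,\pm1)$ have skew $\pm\sqrt g$, the limit of (3) as $z\to\pm\infty$. Differentiating (3) gives the following.

**Property 3.** *The function $s(z)$ strictly decreases on $[Q(q-g),Q(q)]$. Outside this interval, $\nu$ is locally constant and $s'(z)$ has the sign of $1+\nu z$.*

We need a form of failure that survives perturbation. Call $f$ *$m$-bad* if some $y$ with $P[f^\top x=y]=0$ has both $m_A>m$ and $m_B>m$. By Property 1, this implies $\mathrm{miss}(f)>m$.

### 4.1 The Warm-up Instance

Suppose that $p<p^*(\alpha)$. By (1), we can define

$$t_0=1+\ln r>0,\qquad m_0=\min\{1,\ e^{-1-1/t_0}/g\}>0. \tag{4}$$

**Lemma 4.** *Let $p<p^*(\alpha)$ and let $W+1$ be a standard exponential. The line-and-point instance has exactly three peaks. None is a pole, and each is $m$-bad for every $m<m_0$.*

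*Proof.* Here $Q(q-g)<Q(q)=-t_0<0$. By Property 3, the skew along $(1,z)$ rises until $z=Q(q-g)$, falls until $z=-t_0$, rises until $z=1/t_0$, and then falls. This gives two peaks. It also shows that each pole has nearby directions of larger skew.

The quantile function of $-W$ is $1+\ln u$. It is positive at $q-g$ and at $q$, because $q-g\ge r>1/e$. Along $(-1,z)$, the skew therefore falls, rises until $z=1+\ln(q-g)$, falls, and rises again. This gives one more peak.

At each peak, take $y$ slightly above $z$, so that $m_B=1$. At the peak $z=1/t_0$, the value $m_A$ approaches $e^{-1-1/t_0}/g$. At the other two, it approaches $(1-q+g)/g=(1-\alpha)/p>1$. ∎

### 4.2 Hiding the Whole Minority

The fraction $m_0$ is tiny when $p$ is close to the threshold. Truncating the exponential gives complete failure for much larger shares than in Example 1.

**Lemma 5.** *Let $\alpha=1/2$, $p\le1/6$, and $W=W_{0.9}$. No top direction of the line-and-point instance is a pole, and each is $m$-bad for every $m<1$.*

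*Proof.* Here $g\le0.2$, $q=(1+g)/2$, and $q-g=(1-g)/2$. With $a=0.9$, put $t_1=t_a(g)>0$ and $t_2=t_a(-g)$. Then $Q(q-g)=-t_1$ and $Q(q)=-t_2$. By (3), the direction $(1,-t_1)$ has positive skew, with

$$\frac1{1+s^2}=p+\frac{1-p}{1+t_1^2}. \tag{5}$$

We compare it with the directions that put the minority at or above the majority's $q$-quantile. For $(1,z)$ with $z\ge Q(q)$, Cauchy–Schwarz gives $s^2\le(p+t_2^2)/(1-p)$. For the corresponding directions $(-1,z)$, we have $\nu=t_1>0$, so $s\le\sqrt g$. The poles also have $s\le\sqrt g$. In all these cases,

$$\frac1{1+(s^+)^2}\ge\frac{1-p}{1+t_2^2}.$$

Hence the direction in (5) is strictly better, provided that

$$t_1^2-t_2^2>g\,(1+t_1^2)(1+t_2^2). \tag{6}$$

We have $M=0.194566\ldots$ and $S^2=0.491590\ldots$, so

$$t_1^2-t_2^2=\frac{2M+\ln(1-a^2g^2)}{S^2}\,\ln\frac{1+ag}{1-ag}\ge\frac{0.356}{0.4916}\cdot1.8g>1.3g.$$

If $g\le0.1$, then $t_1\le0.401$ and $|t_2|\le0.278$. If $0.1\le g\le0.2$, then $t_1\le0.514$ and $|t_2|\le0.144$. In both ranges $(1+t_1^2)(1+t_2^2)<1.3$, which proves (6).

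So every top direction puts the minority strictly below the majority's $q$-quantile. A threshold $y$ between the two has $m_B=1$ and $m_A\ge r/g\ge2$. ∎

### 4.3 Many Peaks and Finite Datasets

Call a planar instance an *$(\ell,m)$-trap* if there is a number $s_0$ such that:

1. every direction with $s\ge s_0$ is $m$-bad;
2. there are $\ell$ disjoint closed arcs of directions, on each of which the maximum of $s$ exceeds $s_0$ and the values at both endpoints.

Each arc contains a peak above $s_0$. So in a trap, each of the $\ell$ highest peaks has miss rate above $m$.

Write $P_k\to P$ if $p_k\to p$, and if $A_k\to A$ and $B_k\to B$ weakly and in their first and second moments.

**Lemma 6.** *Let $P$ have a log-concave majority, and let $P_k\to P$. Then $s$ is continuous, its $m$-bad directions form an open set, and $\nu_k\to\nu$ and $s_k\to s$ uniformly. If $P$ satisfies either trap condition, then so does $P_k$ for large $k$, with the same $s_0$.*

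*Proof.* No projection of $P$ has a distribution function that is flat at height $\alpha$. Indeed, the majority's distribution function is flat only at heights $0$ and $1$. There, the mixture has height at most $p<\alpha$ or at least $1-p>\alpha$.

If $f_k\to f$, the projections converge weakly and in their first two moments. Thus $\nu_k(f_k)\to\nu(f)$ and $s_k(f_k)\to s(f)$. By compactness, this gives continuity and uniform convergence, which preserves condition 2.

If $f$ is $m$-bad with threshold $y$, choose $y_k\to y$ that are not atoms of the $k$-th projection. The quantities $m_A$ and $m_B$ converge, so $f_k$ is eventually $m$-bad. Taking $P_k=P$ gives openness. Applying the same argument to a convergent sequence of counterexamples preserves condition 1. ∎

**Lemma 7.** *Suppose that every top direction of a line-and-point instance is $m$-bad and is not a pole. For every $\ell$, moving a small part of the minority within the line $x_2=1$ produces an $(\ell,m)$-trap.*

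*Proof.* By Lemma 6 and compactness, condition 1 holds for some positive $s_0<\max s$. After a reflection, some top direction has the form $(1,z^*)$. By Property 3, there is a closed interval $K$ just left of $z^*$ on which $\nu$ equals a constant $\nu_0$, and on which $z\ne\nu_0$, $s>s_0$, and $s'>0$.

Choose disjoint closed subintervals of $K$ with midpoints $z_1,\dots,z_\ell$. Move mass $\varepsilon$ of $B$ to each point $(\nu_0-z_j,1)$. By Lemma 6, for small $\varepsilon$ condition 1 still holds and the skew on $K$ stays above $s_0$.

Along $(1,z)$, the $j$-th new atom projects to $\nu_0+z-z_j$. On the $j$-th subinterval, all other atoms stay a fixed distance from $\nu_0$. As in (3), the new quantile there is

$$\min\{c_2,\max\{\nu_0+z-z_j,\ c_1\}\},$$

where the constants $c_1<c_2$ tend to $\nu_0$ as $\varepsilon\to0$. So its slope jumps from $0$ to $1$ at a point near $z_j$.

As $\varepsilon\to0$, the left derivative of the new skew at this point tends to $s'(z_j)>0$. The right derivative tends to $s'(z_j)-1/\sigma(z_j)$, where $\sigma(z)$ is the denominator in (3). We have $|\sigma'|\le\sqrt{p(1-p)}\le1/2$, and Cantelli's inequality gives $0<s\le1$ on $K$. Thus

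$$\sigma s'=p-s\sigma'\le p+1/2<1,$$

so the right derivative is negative for small $\varepsilon$. We have created $\ell$ strict local maxima above $s_0$, which gives condition 2. ∎

> **Theorem 8.** *Let $\alpha\ge1/2$ and $0<p<p^*(\alpha)$. Let $m<m_0$, with $m_0$ as in (4). If $\alpha=1/2$ and $p\le1/6$, any $m<1$ is allowed.*
>
> *For every $\ell\ge1$ and $\Delta<\infty$, there is a linearly separable, $\Delta$-separated planar instance in which each of the $\ell$ highest peaks has miss rate above $m$. Both groups have densities, and the majority is log-concave. Almost surely, every sufficiently large i.i.d. sample is also $\Delta$-separated and satisfies the same miss bound.*

*Proof.* Apply Lemma 7 to the instance of Lemma 4 or Lemma 5. Then add independent noise, uniform on a disc of radius $\delta$, to both groups. The majority stays log-concave.

For small $\delta$, the result is still a trap by Lemma 6. The line $x_2=1/2$ separates the groups, and the separation along $(0,1)$ is $2/\delta>\Delta$. The empirical instances converge to this one almost surely, so a final use of Lemma 6 proves the last claim. ∎

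## 5 A Matching Guarantee in Every Dimension

We now show that one direction suffices from the threshold onward. To include finite datasets, call $A$ *$\eta$-log-concave* if some log-concave $A'$ satisfies $|A(H)-A'(H)|\le\eta$ for every halfspace $H$. With probability at least $0.99$, an i.i.d. sample of $n$ points from a log-concave distribution has this property with $\eta=O(\sqrt{d/n})$ [19, Section 8.3].

> **Theorem 9.** *Let $\alpha\ge1/2$, $0<p<1-\alpha$, and $p\ge p^*(\alpha)$. In any $\Delta$-separated instance with an $\eta$-log-concave majority, every top direction $f$ satisfies*
>
> $$\mathrm{miss}(f)=O\left(\frac{1/\Delta+\sqrt\eta}{p\,(1-\alpha-p)^{3/2}}\right).$$

*Proof.* Put $z=1/(\Delta\sqrt r)$ and $\xi=z+\sqrt\eta$. Since $r\ge1-\alpha-p$, it suffices to prove $\mathrm{miss}(f)=O(\xi/(pr))$. We may assume that $\xi/(pr)$ is below a small absolute constant.

*Step 1: the separating direction has a small residual.* Rescale the separating projection to an affine function $U$ with $\mathbb E_AU=0$ and $\mathbb E_BU=1$. Its standard deviation in each group is at most $1/\Delta$. Chebyshev's inequality gives $A[U>z]\le r$, so the $\alpha$-quantile of $U$ under $P$ is at most $z$. Also $\mathbb E_P(U-z)=p-z>0$, and

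$$\mathbb E_P\big(1-(U-z)\big)^2\le(1-p)(1+z)^2+pz^2+\Delta^{-2}\le1-p+4z.$$

By Property 2, the separating direction has positive skew with $1/(1+s^2)\le1-p+4z$. The same then holds for $f$.

Using Property 2 again, choose $Y=\lambda(f^\top x-\nu(f))$, with $\lambda>0$, so that

$$(1-p)L_A+pL_B\le1-p+4z,\qquad L_A=\mathbb E_A(1-Y)^2,\quad L_B=\mathbb E_B(1-Y)^2.$$

*Step 2: passing to a log-concave majority.* Let $Y'$ have the law of $Y$ under $A'$, and put $L'=\mathbb E(1-Y')^2$. The tail probabilities of $(1-Y)^2$ under $A$ and $A'$ differ by at most $2\eta$. By Markov's inequality and (F2),

$$L'-L_A\le\int_0^\infty\min\Big\{2\eta,\ \frac{\mathbb E(1-Y')^4}{y^2}\Big\}\,dy=O(\sqrt\eta\,L').$$

Since $L_A\le2$ and $\eta$ is small, this yields $L'\le L_A+O(\sqrt\eta)$. Therefore

$$L'+gL_B\le1+O(\xi). \tag{7}$$

*Step 3: the minority concentrates near $1$.* Put $h=g\,B[Y\le0]$. Then $h\le g$ and $h\le gL_B$. Since $P[Y\le0]\ge\alpha$, we have $\Pr[Y'\le0]\ge q-h-\eta$.

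We claim that $c(q-h)\ge1-(1-\kappa r)h$. For the first term in the definition of $c$, (1) gives

$$(2+\kappa)(q-h)=1-h+(1-2r-h)+\kappa(q-h)\ge1-h+\kappa rh.$$

The second term is at least $1-(1-\kappa)h$, because $q\ge1-1/e$. This is the only use of $p\ge p^*(\alpha)$. The third term is $1$, so the claim holds.

Lemma 3 applies to every positive multiple of $Y'$. Thus, for all $\beta>0$,

$$\mathbb E(1-\beta Y')^2\ge1-\delta,\qquad\text{where }\delta=(1-\kappa r)gL_B+3\eta. \tag{8}$$

Taking $\beta=1$ and using (7) gives $\kappa r\,gL_B=O(\xi)$. Hence $gL_B=O(\xi/r)$ and $\delta=O(\xi/r)$.

*Step 4: the majority concentrates near $0$.* By (7), and by (8) with $\beta=1/2$,

$$\tfrac12\mathbb E(Y')^2=L'+1-2\,\mathbb E(1-Y'/2)^2\le O(\xi)+2\delta=O(\xi/r).$$

Markov's inequality now gives

$$A[Y>1/2]\le4\,\mathbb E(Y')^2+\eta=O(\xi/r),\qquad B[Y\le1/2]\le4L_B=O(\xi/(gr)).$$

Since $g\ge p$, Property 1 completes the proof. ∎

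The proof uses only that $f$ is at least as skewed as the separating direction. Theorems 8 and 9 together answer Problem 1.

> **Corollary 10.** *Let $\ell\ge1$, $\alpha\ge1/2$, and $0<p<1-\alpha$. For log-concave majorities, level $\alpha$ recovers share $p$ if and only if $p\ge1-\alpha e/(e-1)$. In particular, level $1-1/e$ recovers every share below $1/e$, and every level in $[1/2,1-1/e)$ fails for all sufficiently small shares.*

At level $1-1/e$, with $p\le1/4$ and $\eta=0$, Theorem 9 gives a miss rate of $O(1/(p\Delta))$. The required order of separation cannot be reduced.

**Proposition 11.** *Let $1/2\le\alpha\le1-1/e$ and $p\le1/4$. There is a $\frac1{4p}$-separated instance with a log-concave majority whose top direction has miss rate $1$.*

*Proof.* Take $d=1$. Let the majority be a standard exponential minus $1$, and put the minority at $-\Delta$, where $\Delta=1/(4p)\ge1$. The two directions have

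$$\nu(+1)=-1-\ln\frac{1-\alpha}{1-p},\qquad \nu(-1)=1+\ln\frac{\alpha}{1-p}.$$

Since $\alpha(1-\alpha)\ge(e-1)/e^2$,

$$\sigma\cdot\big(s(+1)-s(-1)\big)=2-2p\Delta+\ln\frac{\alpha(1-\alpha)}{(1-p)^2}\ge\ln(e-1)-\frac12>0.$$

So the top direction is $+1$, and the minority lies at the opposite end from its tail. ∎

## 6 Related Work

Dehghankar and Asudeh [4] introduced the objective studied here and gave algorithms based on the median level of a dual arrangement. Their experiments include a failure on overlapping groups. Our lower bound applies to groups that are arbitrarily far apart. We know of no earlier recovery threshold for this objective.

Optimizing an index over directions is the subject of projection pursuit [7, 9]. The closest results concern mixtures of two Gaussians with a common covariance. In that model, Peña and Prieto [14] showed that kurtosis identifies the discriminant direction, and Loperfido [11] showed the same for third-moment skewness. Radojičić, Nordhausen and Virta [17, 18] analyze the resulting estimators. Those indices fail only at isolated shares, namely $1/2$ for the third moment and $1/2\pm1/\sqrt{12}$ for kurtosis. Our failure covers an interval of shares and is caused by the shape of the majority. Eppert, Mukherjee and Ghoshdastidar [5] study gradient-based projection pursuit for imbalanced clusters.

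Other methods learn separated log-concave mixtures, including spectral projection [10] and isotropic PCA [3]. Theorem 8 is a limit of the skew objective, and it does not restrict those methods.

The constant $1/e$ and its exponential extremizer are classical [8, 13]. Reduction to truncated exponentials is also a standard technique [12, 6]. Lemma 3 supplies the particular second-moment bound needed to compare all directions at once.

## 7 Discussion

**Cost of the repair.** The level enumeration and the constant-time skew update in [4] do not depend on the level being the median. In the plane, one can sweep the level of the $\lceil(1-1/e)n\rceil$-th smallest projection within the same time bounds. To obtain a top direction, the sweep should evaluate each region's interior stationary direction as well as its endpoints. Running both this level and the median covers every fixed share below $1/2$, given a log-concave majority and enough separation.

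**The loss filter.** Our results concern the candidates that skew proposes. The pipeline of [4] then discards tails of low loss. If the model errs only on the minority, continuing far enough down the ranked directions may reach it. Theorem 8 shows that no fixed number of peaks suffices.

**Diverse peaks.** The peaks created in Lemma 7 are close to one another. So Theorem 8 does not cover rules that discard nearly parallel directions. Lemma 4 covers every rule that selects among peaks, but only for its degenerate instance, since adding noise can create new peaks.

**Complete failure.** For the median, almost the whole minority can be lost when $p\le1/6$. Recovery is guaranteed in the limit from $p=0.2090\ldots$ onward. Between these values, we prove only that a positive fraction can be lost. We leave the exact worst-case miss rate in that range open.

## 8 Conclusion

For log-concave majorities, the median-skew objective is guaranteed to recover a distant minority exactly when its share is at least $(e-2)/(2e-2)$. The guarantee therefore excludes the small groups that motivate Minoria mining. Moving to the $(1-1/e)$-quantile restores it for every share below $1/e$, and no smaller increase of the level does.

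## References

[1] S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Annals of Probability* 24, 1996.

[2] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik* 12, 1974.

[3] S. C. Brubaker and S. Vempala. Isotropic PCA and affine-invariant clustering. *FOCS*, 2008.

[4] M. Dehghankar and A. Asudeh. Mining the Minoria: Unknown, under-represented, and under-performing minority groups. *PVLDB* 18(5):1453–1465, 2025. arXiv:2411.04761.

[5] M. Eppert, S. Mukherjee, and D. Ghoshdastidar. Recovering imbalanced clusters via gradient-based projection pursuit. arXiv:2502.02668, 2025.

[6] M. Fradelizi and O. Guédon. The extreme points of subsets of s-concave probabilities and a geometric localization theorem. *Discrete & Computational Geometry* 31, 2004.

[7] J. H. Friedman and J. W. Tukey. A projection pursuit algorithm for exploratory data analysis. *IEEE Transactions on Computers* C-23, 1974.

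[8] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10, 1960.

[9] P. J. Huber. Projection pursuit. *Annals of Statistics* 13, 1985.

[10] R. Kannan, H. Salmasian, and S. Vempala. The spectral method for general mixture models. *SIAM Journal on Computing* 38, 2008.

[11] N. Loperfido. Skewness and the linear discriminant function. *Statistics & Probability Letters* 83, 2013.

[12] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms* 4, 1993.

[13] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.

[14] D. Peña and F. J. Prieto. Cluster identification using projections. *Journal of the American Statistical Association* 96, 2001.

[15] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 1973.

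[16] F. Pukelsheim. The three sigma rule. *The American Statistician* 48, 1994.

[17] U. Radojičić, K. Nordhausen, and J. Virta. Large-sample properties of blind estimation of the linear discriminant using projection pursuit. arXiv:2103.04678, 2021.

[18] U. Radojičić, K. Nordhausen, and J. Virta. Unsupervised linear discrimination using skewness. arXiv:2508.02412, 2025.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
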